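Claude

*Autonomous unpublished manuscript*

*Functional Analysis*

# Sharp limits to the convexity of the interpolation classes of a maximal monotone operator

**Abstract**

Let $\mathcal B_\alpha$, $0<\alpha<1$, be the interpolation classes of Hölder type of a maximal monotone operator on a reflexive Banach space. Using Penot's convex representation, we find the order of regularity guaranteed at a point which has $k$ points of $\mathcal B_\alpha$ on each side along a line. Examples in the plane show that this order is optimal for all $\alpha$ and $k$. For $k=1$ it is $\alpha/(1+\alpha)$, so the classes need not be convex. Nevertheless, for $\alpha<1/2$, every line meets $\mathcal B_\alpha$ in an interval, up to a set of Hausdorff dimension zero. This can fail for every $\alpha\geqslant1/2$.

**Résumé**

**Limites exactes à la convexité des classes d'interpolation d'un opérateur maximal monotone.** Dans un espace réflexif, la représentation convexe de Penot permet d'estimer le défaut de convexité de ces classes. Des exemples dans le plan montrent que l'estimation est optimale.

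## Version française abrégée

Soit $M$ maximal monotone sur un espace de Banach réflexif. Pour $0<\alpha<1$, notons $\mathcal B_\alpha$ l'ensemble des $x$ tels que $\inf\{\|x-y\|+t\|y^*\|:(y,y^*)\in M\}=O(t^\alpha)$ quand $t\to0$. Posons $\rho=\alpha/(1-\alpha)$ et $\sigma_k=\rho+\dots+\rho^k$.

Si une droite passant par $x$ contient $k$ points de $\mathcal B_\alpha$ de chaque côté de $x$, alors $x\in\mathcal B_{\beta_k}$ avec $\beta_k=\sigma_k/(1+2\sigma_k)$, et cet exposant est optimal. Pour $\alpha<1/2$, la trace de $\mathcal B_\alpha$ sur toute droite est réunion d'un intervalle et d'un ensemble de dimension de Hausdorff nulle. Ceci peut être faux pour chaque $\alpha\geqslant1/2$.

## 1. Introduction

Penot [6] represents a maximal monotone operator $M$ by a closed convex function $p_M$ in order to bring convex analysis to bear on $M$. The first analogy with convex functions that he lists is the almost convexity of the domain: in a reflexive space, the closure of $\operatorname{dom}M$ is convex [7,9]. We determine how much of this analogy survives when one measures the rate at which a point is approached from the domain.

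The appropriate scale is due to D. Brézis [1]; see [3] for a recent treatment in the accretive setting. Put
$$K_M(t,x):=\inf\{\|x-y\|+t\|y^*\|:(y,y^*)\in M\},$$
$$\mathcal B_\alpha(M):=\{x:\ K_M(t,x)=O(t^\alpha)\text{ as }t\to0\},\qquad 0<\alpha<1.$$
The finer classes $\mathcal B_{\alpha,p}(M)$ are defined by $t^{-\alpha}K_M(t,x)\in L^p((0,1),dt/t)$. In a Hilbert space, $K_M(t,x)$ is within a factor 2 of $\|x-J_tx\|$, where $J_t:=(I+tM)^{-1}$. There $\mathcal B_\alpha(M)$ is the set of initial data for which the semigroup solution of $u'+Mu\ni0$ is $\alpha$-Hölder at time $0$ [1,3].

For a subdifferential $M=\partial\varphi$ on a Hilbert space, the Moreau envelope satisfies $\partial_t\varphi_t(x)=-\|x-J_tx\|^2/(2t^2)$. Hence $\mathcal B_{1/2,2}(M)=\operatorname{dom}\varphi$, and for $\alpha<1/2$ the class $\mathcal B_\alpha(M)$ is described by $\varphi_t(x)=O(t^{2\alpha-1})$ (cf. [1,3]). All these sets are therefore convex. To our knowledge, their convexity has not been examined for general nonlinear $M$.

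We draw from $p_M$ an estimate valid in every reflexive space (Section 2), and we construct operators on $\mathbb R^2$ for which it is exact up to constants (Section 3). Section 4 gives the consequences. Convexity can fail at every order. Each additional pair of regular points on a line, one on either side of a given point, repairs an explicit part of the loss. For $\alpha<1/2$, sets of positive dimension on both sides repair all of it. In Section 5 we show that, under Penot's qualification conditions, his calculus rules extend to the classes $\mathcal B_\alpha$ with no loss.

## 2. An estimate drawn from the representation

Throughout, $X$ is a real reflexive Banach space, $M\subset X\times X^*$ is maximal monotone, and
$$0<\alpha<1,\qquad \rho:=\alpha/(1-\alpha).$$
The symbols $\lesssim$ and $\asymp$ hide positive constants independent of the parameters $R$ and $t$. Let
$$d_M(x,S):=\inf\{\|x-y\|:(y,y^*)\in M,\ \|y^*\|\leqslant S\}.$$
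For $S,t>0$ one has
$$\min\{d_M(x,S),\,tS\}\leqslant K_M(t,x)\leqslant d_M(x,S)+tS.\tag{1}$$
Taking for $S$ a large multiple of $t^{\alpha-1}$, we see that $x\in\mathcal B_\alpha(M)$ if and only if $d_M(x,R)=O(R^{-\rho})$ as $R\to\infty$. Thus $\mathcal B_\alpha(M)$ is the increasing union of the closed sets
$$D_C:=\{x:\ d_M(x,CR)\leqslant CR^{-\rho}\ \text{ for all }R\geqslant1\},\qquad C\geqslant1.$$

Let $c(x,x^*):=\langle x^*,x\rangle$. Penot's function $p_M$ is the closed convex hull of $c+\iota_M$, where $\iota_M$ is the indicator function of $M$. Fitzpatrick's function is
$$f_M(x,x^*):=\langle x^*,x\rangle+\sup_{(y,y^*)\in M}\langle y^*-x^*,x-y\rangle .$$
One has $c\leqslant f_M\leqslant p_M$, with equality on $M$ ([4], [6, Theorem 2.3]). Put $\gamma_M:=p_M-c$. Since $p_M$ is convex and $c$ is quadratic, every convex combination satisfies
$$\gamma_M\Big(\sum_i\lambda_iz_i\Big)\leqslant\sum_i\lambda_i\gamma_M(z_i)+\sum_{i<j}\lambda_i\lambda_j\,c(z_i-z_j).\tag{2}$$
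This is a form of the transportation formula of [2]. We also use the following Brøndsted–Rockafellar property, due to Torralba and to Burachik and Svaiter (see [2]).

**Lemma 2.1.** *If $f_M(x,x^*)\leqslant\langle x^*,x\rangle+\varepsilon$ with $\varepsilon>0$, then for each $\delta>0$ there is $(y,y^*)\in M$ with $\|y-x\|\leqslant\delta$ and $\|y^*-x^*\|\leqslant\varepsilon/\delta$. In particular $d_M(x,\|x^*\|+\varepsilon/\delta)\leqslant\delta$.*

Two simple examples show what can go wrong.

**Example 1.** Let $h$ be a positive convex $C^1$ function on $(0,1)$. On $[-1,1]\times(0,1)$, the function $(u^2-1)h(v)$ is convex in $u$ and concave in $v$. Hence the map
$$(u,v)\mapsto\big(2uh(v),\,(1-u^2)h'(v)\big)$$
is monotone [8]. Let $M$ be a maximal monotone extension. For $h(v)=1/v$, the points $(\pm1,0)$ belong to $\mathcal B_{1/2}(M)$. Their midpoint does not, since $J_t(0,0)=(0,t^{1/3})$ for $t<1$.

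**Example 2.** Take instead $h(v)=\log(1/v)$ and $x=(1,0)$. Then $d_M(x,R)\leqslant e^{-R/2}$, so $x$ belongs to every class $\mathcal B_{\alpha,p}(M)$. At $y=(1/2,v)$ the value $y^*$ of the above map satisfies $\langle y^*,x-y\rangle=h(v)/2+3/4$. Letting $v\to0$ gives $f_M(x,\cdot)\equiv+\infty$.

The autoconjugate representation $\varphi(x)+\varphi^*(x^*)$ of a subdifferential on a Hilbert space has a domain which projects exactly onto $\mathcal B_{1/2,2}$. Example 2 shows that the autoconjugate functions $q\geqslant f_M$ of [6, Theorem 3.3] cannot in general be chosen with this property, or even so that the projection contains $\bigcap_\alpha\mathcal B_\alpha$.

We now define the quantity which governs the loss. Call $E\subset(0,\infty)$ *admissible* if it is nonempty and has diameter at most 1. For $R\geqslant1$, a *chain* from $R$ consists of an integer $m\geqslant0$, points $\theta_0<\dots<\theta_m$ of $E$ and numbers $R=R_0\geqslant\dots\geqslant R_m\geqslant1$. With $\Delta_j:=\theta_{j+1}-\theta_j$, its *cost* is
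$$R_m+\sum_{j<m}\frac{R_jR_{j+1}^{-\rho}}{\Delta_j}.$$
Let $\Gamma_E(R)$ be the infimum of these costs. Then
$$\Gamma_E(R)\geqslant\max\{1,R^{1-\rho}\},\qquad \Gamma_E(R)\leqslant\Gamma_E(R')\leqslant\frac{R'}R\,\Gamma_E(R)\quad(1\leqslant R\leqslant R').\tag{3}$$
The first inequality comes from the term $R_m$ and the term containing $R_0$. For the second, start a chain from $R'$ at its last index $j$ with $R_j\geqslant R$, and lower $R_j$ to $R$. For the third, replace $R_0=R$ by $R'$.

**Theorem 2.2.** *Let $x,e\in X$, let $E_+$ and $E_-$ be admissible, and suppose that $x+E_+e$ and $x-E_-e$ are contained in $D_C$. Put $\Gamma:=\max\{\Gamma_{E_+},\Gamma_{E_-}\}$. Then there is $L>0$ such that*
$$d_M\big(x,\,LR^\rho\,\Gamma(R)\big)\leqslant LR^{-\rho}\qquad\text{for all }R\geqslant1.$$

**Proof.** Take a chain in $E_+$ from $R$ of cost at most $2\Gamma(R)$. Choose $(y_j,y_j^*)\in M$ with
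$$\|y_j-x-\theta_je\|\leqslant2CR_j^{-\rho},\qquad\|y_j^*\|\leqslant CR_j.$$
By monotonicity,
$$0\leqslant\langle y_{j+1}^*-y_j^*,\,y_{j+1}-y_j\rangle\leqslant\Delta_j\langle y_{j+1}^*-y_j^*,e\rangle+8C^2R_jR_{j+1}^{-\rho}.$$
Dividing by $\Delta_j$ and summing, we get
$$\langle y_0^*,e\rangle\leqslant C\|e\|R_m+8C^2\sum_{j<m}\frac{R_jR_{j+1}^{-\rho}}{\Delta_j}\lesssim\Gamma(R).$$
The same argument applies to $E_-$ and $-e$. So there are $\theta_\pm\in E_\pm$ and $z_\pm=(y_\pm,y_\pm^*)\in M$ with
$$\|y_\pm-(x\pm\theta_\pm e)\|\leqslant2CR^{-\rho},\qquad\|y_\pm^*\|\leqslant CR,\qquad\pm\langle y_\pm^*,e\rangle\lesssim\Gamma(R).$$
Since $E_\pm$ are bounded, (3) gives
$$c(z_+-z_-)\leqslant(\theta_++\theta_-)\langle y_+^*-y_-^*,e\rangle+8C^2R^{1-\rho}\lesssim\Gamma(R).$$
Let $(y,y^*):=(\theta_-z_++\theta_+z_-)/(\theta_++\theta_-)$. Then $\|y-x\|\leqslant2CR^{-\rho}$ and $\|y^*\|\leqslant CR\leqslant CR^\rho\Gamma(R)$. By (2), $\gamma_M(y,y^*)\lesssim\Gamma(R)$. It remains to apply Lemma 2.1 at $(y,y^*)$ with $\delta=R^{-\rho}$. $\square$

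## 3. Optimality of the estimate

For every $\alpha$ and every symmetric configuration $E_+=E_-\subset[1,2]$, Theorem 2.2 is exact up to constants, already in the Euclidean plane.

**Theorem 3.1.** *Let $E\subset[1,2]$ be nonempty. There are a maximal monotone operator $M$ on $\mathbb R^2$ and $\kappa>0$ such that $(\pm\theta,0)\in D_2$ for all $\theta\in E$, while every point $x$ of the segment $I:=[-\frac12,\frac12]\times\{0\}$ satisfies*
$$d_M\big(x,\,\kappa R^\rho\,\Gamma_E(R)\big)\geqslant\kappa R^{-\rho}\qquad\text{for all }R\geqslant1.\tag{4}$$
*In particular, $I\cap\mathcal B_\alpha(M)=\emptyset$ unless $\Gamma_E(R)=O(R^{1-\rho})$.*

Above the points of $E$, the horizontal component of $M$ will be the value function of a modified chain problem. For $R,R'\geqslant1$ let
$$Q(R,R'):=(R-R')\big((R')^{-\rho}-R^{-\rho}\big)\geqslant0.$$
For $\theta\in E$, let $G_\theta(R)$ be the infimum of
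$$R_m+\sum_{j<m}Q(R_j,R_{j+1})/\Delta_j$$
over the chains from $R$ with $\theta_0=\theta$.

**Lemma 3.2.** *With $\kappa_0:=\frac14\min\{1-2^{-\rho},\,\rho4^{-\rho}\}$, one has $\kappa_0\Gamma_E(R)\leqslant G_\theta(R)\leqslant R$. Moreover, for $\theta<\theta'$ in $E$ and all $R,R'\geqslant1$,*
$$G_\theta(R)\leqslant G_{\theta'}(R')+\frac{Q(R,R')}{\theta'-\theta}.\tag{5}$$

**Proof.** The choice $m=0$ gives $G_\theta(R)\leqslant R$. If $R\geqslant R'$, then (5) follows by placing $(\theta,R)$ in front of a chain starting at $(\theta',R')$. If $R<R'$, first replace every $R_j$ in that chain by $\min\{R_j,R\}$. This increases no term, and the added step then costs nothing.

For the lower bound, fix a chain and write $Q_j:=Q(R_j,R_{j+1})$. Extract a subchain as follows. Keep the index $0$. After keeping $a$, keep the first $b>a$ with $R_b\leqslant R_a/2$, if there is one. We claim that consecutive kept indices satisfy
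$$\Big(\sum_{a\leqslant j<b}\sqrt{Q_j}\Big)^2\geqslant\kappa_0R_aR_b^{-\rho}.\tag{6}$$
If $R_b\leqslant R_a/4$, then $R_{b-1}>R_a/2\geqslant2R_b$, so that $Q_{b-1}\geqslant\frac14R_a(1-2^{-\rho})R_b^{-\rho}$. If $R_b>R_a/4$, we use the mean value bound $Q_j\geqslant\rho R_a^{-\rho-1}(R_j-R_{j+1})^2$. The left side of (6) is then at least $\frac\rho4R_a^{1-\rho}\geqslant\frac\rho4\,4^{-\rho}R_aR_b^{-\rho}$. This proves the claim.

By (6) and the Cauchy–Schwarz inequality,
$$\sum_{a\leqslant j<b}\frac{Q_j}{\Delta_j}\geqslant\kappa_0\,\frac{R_aR_b^{-\rho}}{\theta_b-\theta_a}.$$
The last kept index $l$ satisfies $R_m\geqslant R_l/2\geqslant\kappa_0R_l$. So the modified cost of the chain is at least $\kappa_0$ times the cost of the subchain, hence at least $\kappa_0\Gamma_E(R)$. $\square$

**Proof of Theorem 3.1.** Put
$$\mu:=2+\rho^{-2},\qquad\varepsilon:=\frac{\kappa_0}{2^{1+1/\rho}(\mu+2)},\qquad\kappa:=\frac\varepsilon4.$$
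To $R\geqslant1$ we associate $v:=R^{-\rho}$ and $g:=\Gamma_E(R)$, and likewise $v',g'$ to $R'$. For $\theta\in E$, $|u|\leqslant\frac12$ and $R\geqslant1$, consider the following points of $\mathbb R^2\times\mathbb R^2$:
$$a^\pm(\theta,R):=\big((\pm\theta,\,v),\ (\pm G_\theta(R),\,-R)\big),$$
$$b(u,R):=\big((u,\,v),\ (\varepsilon ug,\,-R-\varepsilon\mu g/v)\big).$$
We check that they form a monotone set.

*Two points of type $a$.* For equal signs,
$$c\big(a^\pm(\theta',R')-a^\pm(\theta,R)\big)=(\theta'-\theta)\big(G_{\theta'}(R')-G_\theta(R)\big)+Q(R,R').$$
This is nonnegative by (5) if $\theta\neq\theta'$, and trivially if $\theta=\theta'$. For opposite signs the value is $(\theta+\theta')(G_\theta(R)+G_{\theta'}(R'))+Q(R,R')\geqslant0$.

*Two points of type $b$.* Assume $R\leqslant R'$, so that $v'\leqslant v$ and $g\leqslant g'$. We have
$$c\big(b(u,R)-b(u',R')\big)=Q(R,R')+\varepsilon\Big[(u-u')(ug-u'g')+\mu(v-v')\Big(\frac{g'}{v'}-\frac gv\Big)\Big].$$
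By (3) and the inequality between the geometric and logarithmic means,
$$0\leqslant1-\frac g{g'}\leqslant1-\frac R{R'}\leqslant\frac1\rho\log\frac v{v'}\leqslant\frac{v-v'}{\rho\sqrt{vv'}}.$$
Completing the square, we see that the first term in the bracket equals
$$g'(u-u')^2-u(u-u')(g'-g)\geqslant-g'\Big(1-\frac g{g'}\Big)^2\geqslant-\frac{g'(v-v')^2}{\rho^2vv'}.$$
The second term is at least $\mu g'(v-v')^2/(vv')$. So the bracket is nonnegative.

*One point of each type.* By symmetry it suffices to treat $a^+$. Since $\frac12\leqslant\theta-u'\leqslant\frac52$, Lemma 3.2 gives
$$\begin{aligned}c\big(a^+(\theta,R)-b(u',R')\big)&=Q(R,R')+(\theta-u')\big(G_\theta(R)-\varepsilon u'g'\big)+\varepsilon\mu g'\Big(\frac v{v'}-1\Big)\\&\geqslant\frac{\kappa_0g}2+\varepsilon g'\Big[\mu\Big(\frac v{v'}-1\Big)-2\Big].\end{aligned}$$
If $v\geqslant2v'$, the bracket is nonnegative. Otherwise $R'<2^{1/\rho}R$, so $g'\leqslant2^{1/\rho}g$ by (3). The last line is then at least $\kappa_0g/2-\varepsilon2^{1/\rho}(\mu+2)g=0$.

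Let $M$ be any maximal monotone extension of this set. Since $0\leqslant G_\theta(R)\leqslant R$, the points $a^\pm(\theta,R)$ show that $(\pm\theta,0)\in D_2$.

Now let $x=(u,0)\in I$, $(w,w^*):=b(u,R)$ and $H:=g/v=R^\rho\Gamma_E(R)$. By (3), $H\geqslant\max\{g,R\}$. Hence $\|w^*\|\leqslant2H$. Also $\|w-x\|=v$ and $\langle w^*,w-x\rangle\leqslant-2\varepsilon vH$. If some $(y,y^*)\in M$ satisfied $\|y-x\|\leqslant\kappa v$ and $\|y^*\|\leqslant\kappa H$, we would get
$$\langle w^*-y^*,w-y\rangle=\langle w^*,w-x\rangle+\langle w^*,x-y\rangle-\langle y^*,w-y\rangle\leqslant(-2\varepsilon+4\kappa)vH<0.$$
This contradicts monotonicity, and (4) follows.

Finally, (1) and (4) give
$$K_M(t,x)\geqslant\kappa R^{-\rho}\qquad\text{for }t=R^{-2\rho}/\Gamma_E(R).\tag{7}$$
If $x\in\mathcal B_\alpha(M)$, this forces $R^{-\rho/\alpha}\lesssim t$. As $\rho/\alpha=1+\rho$, we obtain $\Gamma_E(R)\lesssim R^{1-\rho}$. $\square$

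## 4. Convexity properties of the classes

It remains to evaluate $\Gamma_E$. For $\rho<1$ the decisive condition is reminiscent of Brjuno's condition in small divisor theory:
$$E\text{ contains a sequence }\theta_0<\theta_1<\cdots\text{ with }\ \sum_{j\geqslant0}\rho^j\log\frac1{\theta_{j+1}-\theta_j}<\infty.\tag{8}$$

**Lemma 4.1.** *Let $E$ be admissible.*

(a) *If $E$ has $k$ elements, then $\Gamma_E(R)\asymp R^{1/(1+\rho+\dots+\rho^{k-1})}$.*

(b) *If $\rho<1$ and $E$ is compact, then $\Gamma_E(R)=O(R^{1-\rho})$ if and only if (8) holds. This is the case when $E$ has positive Hausdorff dimension.*

(c) *If $\rho\geqslant1$, then $\Gamma_E(R)/R^{1-\rho}\to\infty$ as $R\to\infty$.*

**Proof.** (a) A chain of cost $T$ satisfies $1\leqslant R_m\leqslant T$ and $R_j\leqslant TR_{j+1}^\rho$. Hence
$$R\leqslant T^{1+\rho+\dots+\rho^m}.\tag{9}$$
As $m\leqslant k-1$, this is the lower bound. For the upper bound, define $T$ by $R=T^{1+\dots+\rho^{k-1}}$ and use all the points of $E$, with $R_j:=T^{1+\dots+\rho^{k-1-j}}$. Then $R_{k-1}=T$ and $R_jR_{j+1}^{-\rho}=T$ for $j<k-1$.

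(b) Suppose that from each $R$ there is a chain of cost at most $AR^{1-\rho}$, with $A\geqslant1$ fixed. Write $R_j=R\exp(-s_j)$, so that $s_0=0$ and $s_j\geqslant0$. Then
$$0\leqslant\log(1/\Delta_j)\leqslant\log A+s_j-\rho s_{j+1}.$$
Multiplying by $\rho^j$ and summing gives
$$\sum_{j<m}\rho^j\log(1/\Delta_j)\leqslant\frac{\log A}{1-\rho}.$$
By (9), $R^{\rho^{m+1}}\leqslant A^{1/(1-\rho)}$, so $m\to\infty$ with $R$. Along a diagonal subsequence each $\theta_j$ converges in $E$. For fixed $j$ the gap $\Delta_j$ stays bounded away from $0$, and the bound on the partial sums passes to the limit. Thus (8) holds.

Conversely, assume (8). Put $b_j:=\log(2^j/\Delta_j)\geqslant0$ and $B:=\sum_j\rho^jb_j\in(0,\infty)$. Let $s_0:=0$ and
$$s_j:=\rho^{-j}\Big(\frac B{1-\rho}+\sum_{i\geqslant j}\rho^ib_i\Big)\qquad(j\geqslant1).$$
For $j\geqslant1$ we have $s_j-\rho s_{j+1}=b_j\leqslant(1-\rho)s_j$. So $(s_j)$ is nondecreasing, and it tends to infinity. Take $R_j:=\max\{1,R\exp(-s_j)\}$ and stop at the first $m$ with $R_m=1$. The cost is at most
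$$1+R^{1-\rho}\Big(\frac{\exp(\rho s_1)}{\Delta_0}+\sum_{j\geqslant1}2^{-j}\Big)\lesssim R^{1-\rho}.$$

If $E$ has positive dimension, Frostman's lemma [5, Theorem 8.8] provides $s,A>0$ and a probability measure $\nu$ on $E$ with $\nu(J)\leqslant A|J|^s$ for all intervals $J$. Let $\theta_j$ be the largest number with $\nu([\theta_j,\infty))=2^{-j-1}$. It lies in the support of $\nu$, and $A\Delta_j^s\geqslant2^{-j-2}$. This gives (8).

(c) For $\rho>1$, use $\Gamma_E\geqslant1$. For $\rho=1$, use $\sum_j\Delta_j\leqslant1$, the Cauchy–Schwarz inequality and $\sqrt a\geqslant\log a$. They show that every cost is at least
$$R_m+\Big(\sum_{j<m}\sqrt{R_j/R_{j+1}}\Big)^2\geqslant\log^2R_m+\log^2(R/R_m)\geqslant\tfrac12\log^2R.\qquad\square$$

For $k\geqslant1$ define
$$\sigma_k:=\rho+\rho^2+\dots+\rho^k,\qquad\beta_k:=\frac{\sigma_k}{1+2\sigma_k}.$$
Thus $\beta_1=\alpha/(1+\alpha)$, $\beta_2=\alpha/(1+\alpha^2)$, and $\beta_k$ increases strictly to $\min\{\alpha,\frac12\}$.

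**Theorem 4.2.** *Let $0<\alpha<1$ and $k\geqslant1$.*

(a) *If a line through $x$ contains $k$ points of $\mathcal B_\alpha(M)$ on each side of $x$, then $x\in\mathcal B_{\beta_k}(M)$. Moreover $\operatorname{co}\mathcal B_\alpha(M)\subset\mathcal B_{\alpha/(1+\alpha)}(M)$.*

(b) *These exponents are optimal. There is a maximal monotone operator $M$ on $\mathbb R^2$ such that the horizontal axis contains $k$ points of $\mathcal B_\alpha(M)$ on each side of $I$, and $K_M(t,x)\asymp t^{\beta_k}$ as $t\to0$ for every $x\in I$.*

**Proof.** (a) Scale the direction $e$ of the line so that the given points are $x\pm E_\pm e$ with $E_\pm\subset(0,1]$. Being finite in number, they lie in one set $D_C$. By Lemma 4.1(a), $\Gamma(R)\asymp R^{\rho/\sigma_k}$. Theorem 2.2 and (1), with $t=R^{-2\rho-\rho/\sigma_k}$, give $K_M(t,x)\lesssim R^{-\rho}=t^{\beta_k}$.

For a convex combination $x=\sum\lambda_ix_i$ of points of $\mathcal B_\alpha(M)$, take $z_i=(y_i,y_i^*)\in M$ with $\|y_i-x_i\|\lesssim R^{-\rho}$ and $\|y_i^*\|\lesssim R$. By (2), $\gamma_M(\sum\lambda_iz_i)\lesssim R$. Lemma 2.1 gives $d_M(x,LR^{1+\rho})\leqslant LR^{-\rho}$ for some $L$. We conclude as in the case $k=1$.

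(b) Apply Theorem 3.1 to a set $E$ with $k$ elements. The upper bound is (a). The lower bound follows from (7) and Lemma 4.1(a). Indeed, $\Gamma_E$ is continuous by (3), so every small $t$ occurs in (7). $\square$

**Corollary 4.3.** *For each $\alpha\in(0,1)$ there is a maximal monotone operator on $\mathbb R^2$ for which none of the classes $\mathcal B_{\alpha,p}$, $1\leqslant p\leqslant\infty$, is convex.*

**Proof.** Choose $\alpha'\in(\alpha,1)$ with $\alpha'/(1+\alpha')<\alpha$. Since $K_M(\cdot,x)$ is nondecreasing, $\mathcal B_{\alpha'}\subset\mathcal B_{\alpha,p}\subset\mathcal B_\alpha$. Apply Theorem 4.2(b) to $\alpha'$ and $k=1$. $\square$

No finite number of points removes the loss. The next statement identifies the compact symmetric configurations which do.

**Theorem 4.4.** *For $0<\alpha<1$ and a nonempty compact set $E\subset[1,2]$, the following are equivalent:*

(a) *for every maximal monotone operator $M$ on a reflexive space and all $x$, $e$, $C$, the inclusions $x\pm Ee\subset D_C$ imply $x\in\mathcal B_\alpha(M)$;*

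(b) *the same holds for operators on $\mathbb R^2$;*

(c) *$\alpha<1/2$ and $E$ satisfies (8).*

**Proof.** By Lemma 4.1, (c) is equivalent to $\Gamma_E(R)=O(R^{1-\rho})$. This bound implies (a) by Theorem 2.2. Clearly (a) implies (b), and (b) implies the bound by Theorem 3.1. $\square$

We arrive at the form of almost convexity which the classes do possess. Intervals are allowed to be empty.

**Theorem 4.5.** (a) *If $\alpha<1/2$, the intersection of $\mathcal B_\alpha(M)$ with any line is the union of an interval and a set of Hausdorff dimension zero.*

(b) *For no $\alpha<1/2$ can "of Hausdorff dimension zero" be replaced by "countable", even in $\mathbb R^2$.*

(c) *If $1/2\leqslant\alpha<1$, there is a maximal monotone operator $M$ on $\mathbb R^2$ such that $\mathcal B_\alpha(M)$ contains $[-2,-1]\times\{0\}$ and $[1,2]\times\{0\}$ but does not meet $I$.*

**Proof.** (a) Orient the line. Let $J$ be the set of its points $x$ such that both open half-lines from $x$ meet $\mathcal B_\alpha(M)$ in a set of positive dimension. This set is an interval.

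Let $x\in J$. The sets $D_C$ are closed and Hausdorff dimension is countably stable. So there are $C$, a vector $e$ and compact sets $E_\pm\subset(0,1]$ of positive dimension with $x\pm E_\pm e\subset D_C$. Theorem 2.2 and Lemma 4.1(b) give $x\in\mathcal B_\alpha(M)$.

The points whose left half-line meets $\mathcal B_\alpha(M)$ in dimension zero form an initial segment of the line. By countable stability, this segment also meets $\mathcal B_\alpha(M)$ in dimension zero. The same holds on the right, and these two segments cover the complement of $J$.

(b) Let $a_n:=\exp(-n^{2^n})$ and $E:=\{1+\sum_{n\geqslant1}\epsilon_na_n:\epsilon_n\in\{0,1\}\}$. This is an uncountable compact subset of $[1,2]$. For each $n$ it is covered by $2^n$ intervals of length $2a_{n+1}$. Hence any increasing sequence in $E$ has $\Delta_j\leqslant2a_{n+1}$ for some $j<2^n$. The sum in (8) is therefore at least $\rho^{2^n}\log(1/(2a_{n+1}))$, which tends to infinity with $n$.

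So (8) fails. By Lemma 4.1(b), the operator of Theorem 3.1 has uncountably many points of $\mathcal B_\alpha(M)$ on each side of $I$ along the axis, and none in $I$.

(c) Apply Theorem 3.1 to $E=[1,2]$ and use Lemma 4.1(c). $\square$

## 5. Calculus rules for the classes

The qualification conditions of [6] involve convex hulls of domains, so one might expect a similar loss in the calculus rules. There is none, because the convex combinations that they require put only a small weight on the auxiliary point.

**Proposition 5.1.** *Let $A:X\to Y$ be a continuous linear map between reflexive spaces. Let $N$ be maximal monotone on $Y$, with $\mathbb R_+(\operatorname{co}(\operatorname{dom}N)-A(X))=Y$. Then $\mathcal B_\alpha(A^{\mathrm T}NA)=A^{-1}(\mathcal B_\alpha(N))$ for $0<\alpha<1$.*

**Proof.** The operator $M:=A^{\mathrm T}NA$ is maximal monotone by [6, Corollary 4.2]. The map $(u,y,y^*,r)\mapsto y-Au$ sends the closed convex set $X\times\operatorname{epi}p_N$ onto an absorbing convex set. By the Robinson–Ursescu theorem [10, Section 1.3], the image of some bounded part is a neighbourhood of $0$. So there is $L$ such that each $w\in Y$ with $\|w\|\leqslant1/L$ can be written as
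$$w=y-Au,\qquad\text{with }\|u\|,\ \|y\|,\ \|y^*\|,\ p_N(y,y^*)\leqslant L\text{ for some }y^*.\tag{10}$$

Let $x\in\mathcal B_\alpha(M)$ and $R\geqslant1$. Choose $(Av,v^*)\in N$ with $\|v-x\|\lesssim R^{-\rho}$ and $\|A^{\mathrm T}v^*\|\lesssim R$. For $w$ as in (10), the inequality $f_N\leqslant p_N$ yields
$$\langle v^*,w\rangle\leqslant L-\langle y^*,Av\rangle+\langle A^{\mathrm T}v^*,v-u\rangle\lesssim R.$$
Hence $\|v^*\|\lesssim R$, and $Ax\in\mathcal B_\alpha(N)$.

Conversely, let $Ax\in\mathcal B_\alpha(N)$. Choose $(b,b^*)\in N$ with $\|b-Ax\|\leqslant\delta:=CR^{-\rho}$ and $\|b^*\|\leqslant CR$. Apply (10) to $w=(Ax-b)/(L\delta)$, and put
$$s:=\frac{L\delta}{1+L\delta},\qquad x':=(1-s)x+su,\qquad v^*:=(1-s)b^*+sy^*.$$
Then $Ax'=(1-s)b+sy$, $\|x'-x\|\lesssim\delta$ and $\|v^*\|\lesssim R$. By (2), $\gamma_N(Ax',v^*)\lesssim\delta R$. The definitions give
$$f_M(x',A^{\mathrm T}v^*)\leqslant f_N(Ax',v^*)\leqslant p_N(Ax',v^*).$$
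Lemma 2.1 now shows that $d_M(x',C'R)\leqslant\delta$ with $C'$ independent of $R$. Thus $x\in\mathcal B_\alpha(M)$. $\square$

Taking $N=S\times T$ and $Ax=(x,x)$, we obtain the rule for sums.

**Corollary 5.2.** *Let $S$ and $T$ be maximal monotone on a reflexive space $X$, with $\mathbb R_+(\operatorname{co}(\operatorname{dom}S)-\operatorname{co}(\operatorname{dom}T))=X$. Then $\mathcal B_\alpha(S+T)=\mathcal B_\alpha(S)\cap\mathcal B_\alpha(T)$ for $0<\alpha<1$.*
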